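# Sharp limits to variance reduction for the Hill estimator in heteroscedastic time series

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Hill estimator based on $k$ out of $n$ observations is studied in the model of Jennessen and Bücher (Extremes 27, 163–184, 2024), under the conditions of that paper with blocks of length $r=o(n/k)$. The limiting variance stated there is shown to be correct if and only if an anticlustering condition holds, and the conditions do not imply it. Without it, serial dependence can make the variance arbitrarily smaller than under independence. Three sharp limits to this effect are established. The largest long-run proportion of thresholds, on the logarithmic scale, with variance factor at most $\varepsilon$ tends to $1/2$ as $\varepsilon\downarrow0$. A non-constant $\alpha$-Hölder scedasis, $1/2\le\alpha\le1$, forces a variance factor of order at least $K^{-1/\alpha}$, where $K$ is the constant in the moment condition on extreme increments. This order is attained within a fixed Hölder ball. For constant scedasis and Pareto margins, the rate $k^{3/4}$ can be reached along a subsequence, and no faster rate is possible when $r=o(k^{1/4})$.

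**Keywords** Hill estimator · Heteroscedastic extremes · Anticlustering · Superefficiency · Complete mixability

**AMS 2000 Subject Classifications** 62G32 · 62M10 · 62G20

## 1 Introduction

For independent heavy-tailed observations, the Hill estimator of the extreme value index $\gamma$ has asymptotic variance $\gamma^2/k$. Einmahl et al. (2016) showed that this remains true when the frequency of extremes follows a scedasis function $c$. Serial dependence does change the variance (Hsing 1991; Drees 2000). In the standard theory for regularly varying time series, it contributes a factor $\sigma^2\ge1$ that is determined by the tail process (Kulik and Soulier 2020, Chapter 9).

Jennessen and Bücher (2024, Theorem 4.1) state the same formula for a model with both features. According to it, dependence never helps and the scedasis is irrelevant. Their assumptions, however, allow clusters of extremes whose members drift apart in time as the level increases. The tail process does not see such clusters, and both conclusions can fail. This paper determines by how much.

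We work under their conditions, restated in Section 2 with block length $r=o(n/k)$. The estimator is then asymptotically normal with variance $\gamma^2v_n/k$, where $v_n$ is bounded but need not converge. We prove the following.

1. Always $\limsup v_n\ge\sigma^2$, with equality if and only if the anticlustering condition of Smith (1992) holds. An exponentially mixing example has $\sigma^2=1$ and $v_n\to2$.
2. For every admissible scedasis, dependence can make the variance factor arbitrarily small on almost half of the Hill plot, measured on the logarithmic scale over long ranges. The constant $1/2$ is optimal.
3. If $c$ is non-constant and $\alpha$-Hölder, $1/2\le\alpha\le1$, then $v_n$ is at least a multiple of $K^{-1/\alpha}$, with $K$ from Condition (B5). The exponent is optimal over a Hölder ball.
4. For constant $c$ and Pareto margins, the error can be $O_P(k^{-3/4})$ along a subsequence. If $r=o(k^{1/4})$, it is never $o_P(k^{-3/4})$ along a subsequence.

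Thus serial dependence can improve on the rate $\sqrt k$ only when the extremes are homoscedastic.

Central limit theorems in terms of block variances go back to Hsing (1991) and Rootzén et al. (1998), and Proposition 3.1 below is a routine heteroscedastic version. That anticlustering suffices for tail process formulas is known in the stationary case (Kulik et al. 2019; Kulik and Soulier 2020). Smith (1988) and Bai et al. (2024) gave examples in which fixed lags fail to determine the extremal index. Our examples combine that idea with stratified sampling and with the complete mixes of Wang and Wang (2011). To our knowledge, the necessity in the first result and the other three results are new.

Section 2 contains the assumptions and a family of models satisfying them. The variance is identified in Section 3, and the limits to its reduction are stated in Section 4. Section 5 contains the proofs. Limits are for $n\to\infty$ unless indicated otherwise, $\rightsquigarrow$ is weak convergence, and $|I|$ is the Lebesgue measure of $I$.

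## 2 Model assumptions

Let $X_1^{(n)},\dots,X_n^{(n)}$ have continuous distribution functions $F_{n,1},\dots,F_{n,n}$ with infinite right endpoint. Suppose that
$$\lim_{x\to\infty}\frac{1-F_{n,i}(x)}{1-F(x)}=c(i/n),$$
where the distribution function $F$ is continuous and strictly increasing on its support, and $c$ is a positive continuous probability density on $[0,1]$. The variables $\xi_i=1-F_{n,i}(X_i^{(n)})$ are taken from a strictly stationary sequence $(\xi_t)_{t\in\mathbb Z}$ whose law does not depend on $n$. Small values of $\xi_i$ correspond to extremes.

Let $k=k_n\to\infty$ be a non-decreasing integer sequence with $p=p_n=k/n\to0$. Write $c_-=\min c$, $c_+=\max c$ and $c_\infty=1+Lc_+$ for a fixed $L>2$. We call a model *admissible* if it satisfies the following conditions.

**(B0)** The setting is as just described.

**(B1)** The sequence $(1/\xi_t)$ is regularly varying.

**(B2)** The function $c$ is Hölder continuous of order $1/2$.

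**(B3)** There are integer sequences $\ell,r\to\infty$ with $\ell=o(r)$, $r=o(n/k)$ and $r=o(k^{1/2}\log^{-5/2}k)$ such that the $\beta$-mixing coefficients of $(\xi_t)$ satisfy $(n/r)\beta(\ell)\to0$.

**(B4)** For $N_n(y)=\sum_{i=1}^r\mathbf 1(\xi_i<py)$ and some $\delta>0$, we have $\mathrm E[N_n(c_\infty)^{2+\delta}]=O(rp)$.

**(B5)** There is a constant $K$ such that, for large $n$, all $1\le j\le n/r$ and all $0\le x\le y\le c_\infty$,
$$\mathrm E\Big[\Big\{\sum_{i=(j-1)r+1}^{jr}\mathbf 1\big(pc(i/n)x\le\xi_i<pc(i/n)y\big)\Big\}^2\Big]\le Krp\,(y-x).$$

**(B6)** For a positive, eventually decreasing function $A$ with $\sqrt kA(n/(2k))\to0$,
$$\sup_{n,i}\Big|\frac{1-F_{n,i}(x)}{1-F(x)}-c(i/n)\Big|=O\Big(A\Big(\frac1{1-F(x)}\Big)\Big),\qquad x\to\infty.$$

**(B7)** Let $V=(1/(1-F))^{-1}$. There are $\gamma>0$, $\rho<0$ and a function $B$, eventually of constant sign and tending to zero, such that $\sqrt kB(n/k)\to0$ and
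$$\lim_{t\to\infty}\frac{V(tx)/V(t)-x^\gamma}{B(t)}=x^\gamma\,\frac{x^\rho-1}\rho,\qquad x>0.$$

These are the assumptions of Theorem 4.1 in Jennessen and Bücher (2024), with one clarification. Their (B3) is printed with $r=o(\sqrt k\vee n/k)$. We require both bounds, which is how the condition is used in Bücher and Jennessen (2022, Section 3). Note that necessarily $K\ge1$.

By (B1), $(1/\xi_t)$ has a tail process $(Y_h)_{h\ge0}$ (Basrak and Segers 2009). The variance factor of Jennessen and Bücher, denoted there by $\sigma^2(1,1)$, is
$$\sigma^2=1+2\sum_{h\ge1}\mathrm P(Y_h>1).$$

**Example 2.1** A *cluster* is a tuple $\mathbf z=(z_1\le\dots\le z_d)$ in $(0,1)$ of arbitrary finite size $d=d(\mathbf z)\ge1$. Let $N_{\mathbf z}(I)$ be the number of its entries in $I$. A *cluster measure* is a measure $\nu$ on clusters whose intensity $I\mapsto\int N_{\mathbf z}(I)\,d\nu$ is Lebesgue measure.

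Enlarge $\nu$ by auxiliary clusters of size one with density $z/(1-z)$. Independently at each $t\in\mathbb Z$, let a Poisson process of clusters with this mean measure be born. A cluster $\mathbf z$ born at time $t$ deposits $z_j$ at time
$$t+(j-1)g(z_1),\qquad\text{where }g(z)=\lceil\log(1/z)\rceil.$$
Let $\xi_t$ be the smallest deposit at time $t$. The deposits at a given time form a Poisson process with intensity $dz/(1-z)$, so $\xi_t$ is uniform. Set
$$X_i^{(n)}=\{c(i/n)/\xi_i\}^\gamma,\qquad k=\lfloor n^{1/3}\rfloor,\qquad\ell=\lceil\log^3n\rceil,\qquad r=\lceil\log^4n\rceil,$$
where $c$ satisfies (B2). Conditions (B6) and (B7) hold with $V(t)=(t+1)^\gamma$, $A(t)=1/t$, $B(t)=-\gamma/t$ and $\rho=-1$.

We call this variant of a moving maximum process a *cluster model*. By Lemma 5.3, all cluster models used below are admissible and have $Y_h=0$ for $h\ge1$. Their tail process is therefore that of an independent sequence, and $\sigma^2=1$.

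## 3 The variance of the Hill estimator

Let $X_{n,1}\le\dots\le X_{n,n}$ be the order statistics. For $x\in(0,1]$ and $\kappa=\lfloor kx\rfloor$, put
$$\hat\gamma_n(x)=\frac1\kappa\sum_{j=1}^\kappa\log\frac{X_{n,n-j+1}}{X_{n,n-\kappa}},\qquad\hat\gamma_n=\hat\gamma_n(1).$$
With $\psi(z)=\{\log(1/z)-1\}\mathbf 1(z<1)$, define
$$w_n(y)=\frac1{rp}\,\mathrm E\Big[\Big\{\sum_{i=1}^r\psi\Big(\frac{\xi_i}{py}\Big)\Big\}^2\Big],\qquad v_n(x)=\frac1x\int_0^1w_n(c(s)x)\,ds,\qquad v_n=v_n(1).$$

**Proposition 3.1** *Suppose that the model is admissible and fix $x\in(0,1]$. Then $v_n(x)\le9K$ for large $n$. Along every subsequence on which $v_n(x)\to v$,*
$$\sqrt{kx}\,\{\hat\gamma_n(x)-\gamma\}\rightsquigarrow\mathrm N(0,\gamma^2v).$$

In the present notation, the anticlustering condition of Smith (1992) reads
$$\lim_{J\to\infty}\limsup_{n\to\infty}\frac1p\sum_{h=J}^r\mathrm P(\xi_0<c_\infty p,\ \xi_h<c_\infty p)=0.\tag{S}$$

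**Theorem 3.2** *Suppose that the model is admissible. If (S) holds, then $v_n\to\sigma^2$. If (S) fails, then $\limsup v_n>\sigma^2$. Consequently, $\sqrt k(\hat\gamma_n-\gamma)\rightsquigarrow\mathrm N(0,\gamma^2\sigma^2)$ if and only if (S) holds.*

Necessity is not a matter of discarding non-negative terms. Since $\psi$ changes sign, the pairs of extremes that the tail process misses can lower $v_n$ as well as raise it.

**Example 3.3** In Example 2.1, let $\nu$ be the image of $dz/2$ under $z\mapsto(z,z)$. Each extreme is then repeated once, after a lag that grows with its size. By Lemma 5.3, the model is admissible and exponentially $\beta$-mixing, with $\sigma^2=1$. Since $\int_0^1\psi^2=1$, the lemma also gives $w_n(y)\to2y$ uniformly. Hence
$$\sqrt k(\hat\gamma_n-\gamma)\rightsquigarrow\mathrm N(0,2\gamma^2).$$

Theorem 4.1 of Jennessen and Bücher (2024) therefore needs (S) as an additional assumption. Their $M$-dependent and ARMAX examples satisfy (S) and are not affected.

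## 4 Limits to variance reduction

We first ask on how much of the Hill plot the variance can be small. As in Drees et al. (2000), the number of order statistics is measured on the logarithmic scale. Let
$$\Lambda_n(\varepsilon,T)=\frac1T\,\big|\{t\in[0,T]:v_n(e^{-t})\le\varepsilon\}\big|.$$

**Theorem 4.1** *(a) In every admissible model, for all large $n$, all $T>0$ and all $\varepsilon\in(0,2)$,*
$$\Lambda_n(\varepsilon,T)\le\frac{1+T^{-1}\log(2K)}{2-\sqrt{2\varepsilon}}.$$

*(b) For every scedasis satisfying (B2) and every $\varepsilon>0$, there is an admissible, exponentially $\beta$-mixing cluster model with*
$$\liminf_{T\to\infty}\liminf_{n\to\infty}\Lambda_n(\varepsilon,T)\ge\frac12-\varepsilon.$$

The constant $K$ of the models in (b) grows as $\varepsilon\downarrow0$. For heteroscedastic extremes this is unavoidable, and the smoothness of $c$ determines the trade-off.

**Theorem 4.2** *Let $\alpha\in[1/2,1]$.*

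*(a) Suppose that the model is admissible, that $c$ is not constant, and that $|c(s)-c(s')|\le K_c|s-s'|^\alpha$. Then, for all large $n$,*
$$v_n\ge\frac{c_+-c_-}{48}\Big\{\frac{(c_+-c_-)\,c_-}{12\,c_+K_c}\Big\}^{1/\alpha}K^{-1/\alpha}.$$

*(b) There is an absolute constant $C$ with the following property. For every sufficiently large $K$, there are a scedasis with range $[1/2,3/2]$ and $\alpha$-Hölder constant at most $2$, and an admissible cluster model with this scedasis and constant $K$ in (B5), such that $\liminf v_n\le CK^{-1/\alpha}$.*

*(c) For every fixed scedasis satisfying (B2) and every sufficiently large $K$, there is an admissible cluster model with constant $K$ in (B5) and $\liminf v_n\le Cc_+^2/K$.*

For the Hölder class of Condition (B2), the sharp order is thus $K^{-2}$. For any fixed non-constant Lipschitz scedasis, such as the one in the simulations of Jennessen and Bücher (2024), it is $K^{-1}$.

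By (a) and Proposition 3.1, a non-constant scedasis rules out $\hat\gamma_n-\gamma=o_P(k^{-1/2})$ along any subsequence. A constant scedasis does not.

**Theorem 4.3** *Let $c\equiv1$ and $X_i^{(n)}=\xi_i^{-\gamma}$.*

*(a) There is an admissible cluster model, with $r=o(k^{1/4})$, in which $k^{3/4}(\hat\gamma_n-\gamma)=O_P(1)$ along a subsequence.*

*(b) In an admissible model with $r=o(k^{1/4})$, there is no subsequence along which $k^{3/4}(\hat\gamma_n-\gamma)=o_P(1)$.*

In (a), the linear term of the estimator vanishes exactly, with probability tending to one. What is left is the remainder of Bahadur (1966) and Kiefer (1967) for the random threshold. These gains concern particular models at particular thresholds, and do not provide a uniformly better estimator.

## 5 Proofs

Throughout, $n$ is large and $C$ is a constant that may change between occurrences. Write $\|G\|^2=\mathrm E[G^2]/(rp)$ and
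$$M_n(y)=\sum_{i=1}^r\log^+\frac{py}{\xi_i}=\int_0^yN_n(z)\frac{dz}z,\qquad H_n=M_n-N_n.$$
Then $\mathrm E[H_n(y)]=0$ and $w_n(y)=\|H_n(y)\|^2$. For $0\le x\le y\le c_\infty$,
$$\|N_n(y)-N_n(x)\|^2\le K\max(y-x,\ y/\sqrt k).\tag{5.1}$$
If $c\equiv1$, this follows directly from (B5). Otherwise $c_+>1$, and on some block we have $c(i/n)\ge c_+-\omega_n$ with $\omega_n=O(\sqrt{r/n})=o(k^{-1/2})$. Apply (B5) to that block and the interval $[x/c_+,\,y/(c_+-\omega_n))$.

In particular $\|N_n(z)\|^2\le Kz$, and Minkowski's inequality gives
$$\|M_n(y)-M_n(x)\|\le\int_x^y\sqrt{K/z}\,dz.\tag{5.2}$$
Hence $w_n(y)\le9Ky$, and the functions $w_n$ are asymptotically equicontinuous on $[0,c_\infty]$.

By (B3) and the coupling lemma of Berbee (1979), any $O(n/r)$ stretches of $(\xi_t)$ separated by gaps of length at least $\ell$ coincide with independent copies outside an event of probability $o(1)$. This applies to the odd and to the even blocks of length $r$. As a consequence, a sum of centred block terms with second moments uniformly $o(rp)$ is $o_P(\sqrt k)$. The last, incomplete block contains no $\xi_i<c_\infty p$ with probability $1-O(rp)$ and may be ignored.

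**Proof of Proposition 3.1** The bound on $v_n(x)$ follows from that on $w_n$. Put $\eta_i=\xi_i/\{pc(i/n)\}$ and
$$\mathcal N(y)=\sum_{i=1}^n\mathbf 1(\eta_i<y),\qquad\mathcal M(y)=\int_0^y\mathcal N(z)\frac{dz}z,\qquad\mathcal H=\mathcal M-\mathcal N.$$
Let $\hat y$ be the $(\kappa+1)$th smallest $\eta_i$, and let $\tilde\gamma=\mathcal M(\hat y)/\kappa$. By Lemma 5.1 below, $\hat y\to x$ in probability.

We first show that $\hat\gamma_n(x)=\gamma\tilde\gamma+o_P(k^{-1/2})$. Let $\eta_i'=\{1-F(X_i^{(n)})\}/p$. By (B6) and monotonicity,
$$\frac{\min(\eta_i',2)}{\min(\eta_i,2)}=1+o(k^{-1/2})$$
uniformly in $i$. On $\{\hat y\le3/2\}$, the same holds for the ratios of the $\kappa+1$ smallest order statistics.

By (B7) and Theorem B.2.18 in de Haan and Ferreira (2006),
$$|\log V(tu)-\log V(t)-\gamma\log u|\le C|B(t)|\sqrt u$$
for $u\ge1$ and large $t$. Moreover, $|B|$ is regularly varying. Apply this inequality to the upper order statistics, using $X_i^{(n)}=V(1/(p\eta_i'))$. Since $\mathrm E\sum_i\eta_i^{-1/2}\mathbf 1(\eta_i<2)=O(k)$, the total error is $o_P(k^{-1/2})+O_P(|B(n/k)|)$, as claimed.

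By Lemma 5.1, it remains to treat $\mathcal H(x)/\sqrt{kx}$. On the $j$th block, replace $c(i/n)$ by $c(jr/n)$. The change in the block sum is centred. It is bounded by the increment of that block's copy of $N_n+M_n$ over an interval of length $o(1)$, so its second moment is $o(rp)$ by (5.1) and (5.2).

Next delete the last $\ell$ terms of each block. The summands of $N_n+M_n$ are non-negative, so by stationarity each deleted sum has second moment at most $Crp/\lfloor r/\ell\rfloor=o(rp)$. Both modifications are therefore $o_P(\sqrt k)$ in total.

The remaining block sums may be taken independent. After division by $kx$, their variances add up to
$$\frac r{nx}\sum_jw_n(c(jr/n)x)+o(1)=v_n(x)+o(1).$$
The Cauchy–Schwarz inequality, (5.1) and (B4) give $\mathrm E[N_n(z)^{2+\delta/2}]\le Crp\sqrt z$. By Minkowski's inequality, $N_n(c_\infty)+M_n(c_\infty)$ has a moment of order $2+\delta/2$ that is $O(rp)$. The Lyapunov sum is thus $O(k^{-\delta/4})$, and the assertion follows. ∎

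**Lemma 5.1** *In an admissible model, let*
$$\Delta(y)=\mathcal N(y)-\mathcal N(x)-k(y-x),\qquad\Delta^*=\kappa-\mathcal N(x)-k(\hat y-x).$$
*Then $\hat y-x=O_P(k^{-1/2})$, $\Delta(\hat y)\le\Delta^*\le\Delta(\hat y+)$, and*
$$\kappa(\tilde\gamma-1)=\mathcal H(x)-\Delta^*+O_P(1),\qquad\Delta^*=O_P(k^{1/4}).$$

**Proof** Independent, non-negative, non-decreasing processes $G_j$ on $[y_0,y_1]$ satisfy
$$\mathrm E\sup_y\Big|\sum_j\{G_j(y)-\mathrm EG_j(y)\}\Big|\le C\Big\{\sum_j\mathrm E[G_j(y_1)^2]\Big\}^{1/2}.$$
Indeed, $\sum_j\{G_j(y')-G_j(y)\}^2\le\sum_jG_j(y')^2-\sum_jG_j(y)^2$ for $y\le y'$. The curve $y\mapsto(G_j(y))_j$ is therefore covered by $1+\varepsilon^{-2}$ Euclidean balls of radius $\varepsilon\{\sum_jG_j(y_1)^2\}^{1/2}$. Now use symmetrization and the entropy bound for Rademacher sums (van der Vaart and Wellner 1996, Lemma 2.3.6 and Corollary 2.2.8).

Apply this to the counts in the odd and in the even blocks. By (B5) and $n^{-1}\sum_ic(i/n)=1+O(n^{-1/2})$,
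$$\sup_{y\in[y_0,y_1]}|\mathcal N(y)-\mathcal N(y_0)-k(y-y_0)|=O_P\big(\sqrt{k(y_1-y_0)}\big)$$
for deterministic sequences $0\le y_0<y_1\le2$.

The choice $[0,2]$ gives $\hat y-x=O_P(k^{-1/2})$, and then $\mathcal M(\hat y)=\mathcal M(x)+k(\hat y-x)+O_P(1)$. This is the stated expansion. The inequalities for $\Delta^*$ follow from $\mathcal N(\hat y)\le\kappa<\mathcal N(\hat y+)$. Intervals of length $O(k^{-1/2})$ around $x$ give $\Delta^*=O_P(k^{1/4})$. ∎

**Proof of Theorem 3.2** Let $\pi_h(z,z')=\mathrm P(\xi_0<z,\xi_h<z')$. For integers $J\ge0$ and $y,y'\in(0,1]$, put
$$R_{n,J}(y,y')=\frac1p\int_0^1\sum_{J\le|h|<r}\Big(1-\frac{|h|}r\Big)\pi_h\big(pc(s)y,\,pc(s)y'\big)\,ds.$$
This kernel is non-negative, symmetric, continuous and non-decreasing. By (5.1) and the Cauchy–Schwarz inequality, it is at most $K\sqrt{yy'}$. Define
$$a_{n,J}(x)=\frac{R_{n,J}(x,x)}x,\qquad b_{n,J}(x)=\int_0^1\frac{R_{n,J}(x,xu)}x\,\frac{du}u,$$
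$$m_{n,J}(x)=\int_0^1\!\!\int_0^1\frac{R_{n,J}(xu,xu')}x\,\frac{du\,du'}{uu'},\qquad v_{n,J}=m_{n,J}-2b_{n,J}+a_{n,J}.$$
For $J=0$, the functions $a_{n,0}$, $b_{n,0}$ and $m_{n,0}$ are obtained from $N_n^2$, $M_nN_n$ and $M_n^2$ in the same way as $v_n(\cdot)$ is obtained from $H_n^2$. Thus $v_{n,0}(x)=v_n(x)$.

Differentiating $xm_{n,J}(x)=\int_0^x\int_0^xR_{n,J}(y,y')(yy')^{-1}dy\,dy'$ yields the basic identity
$$x\,m_{n,J}'(x)=2b_{n,J}(x)-m_{n,J}(x)=a_{n,J}(x)-v_{n,J}(x).\tag{5.3}$$
For a homogeneous kernel the left side vanishes. That special case is the last step in the proof of Theorem 4.1 in Jennessen and Bücher (2024).

Since $R_{n,J}(xu,xu')/x$ is bounded by both $a_{n,J}(x)$ and $K\sqrt{uu'}$, it is bounded by their geometric mean. Hence
$$a_{n,J}\le K,\qquad m_{n,J}\le\min\big(4K,\,16\sqrt{Ka_{n,J}}\big),\qquad|v_{n,J}|\le25\sqrt{Ka_{n,J}}.\tag{5.4}$$

Fix $J\ge1$. By (B1), $z^{-1}\pi_h(zu,zu')\to\mathrm P(Y_0>1/u,\,Y_h>1/u')$ as $z\downarrow0$, for $h\ge0$ and $u,u'\in(0,1]$. By dominated convergence, the functions $a_{n,0}-a_{n,J}$, $m_{n,0}-m_{n,J}$ and $v_{n,0}-v_{n,J}$ converge boundedly to constants. The first constant is
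$$\sigma_J^2=1+2\sum_{0<h<J}\mathrm P(Y_h>1)\le K.$$
Integrating (5.3) shows that the third constant is the same:
$$v_n(x)-v_{n,J}(x)\to\sigma_J^2,\qquad x\in(0,1].\tag{5.5}$$
Under (S), $\lim_J\limsup_na_{n,J}(1)=0$. Then (5.4) and (5.5) give $v_n\to\sigma^2$.

Now suppose that $\limsup v_n\le\sigma^2$. We have to deduce (S). Let $n(z)=\min\{n:p_n\le z\}$. Since $k$ is non-decreasing, $p_n\ge(1-1/n)p_{n-1}$, and so
$$p_{n(z)}/z\to1,\qquad z\downarrow0.\tag{5.6}$$
For fixed $x$, take $n'=n(xp_n)$. Lemma 5.2 below and dominated convergence give $v_n(p_{n'}/p_n)-v_{n'}\to0$. By (5.6) and equicontinuity, $\limsup_nv_n(x)\le\sigma^2$ for every $x\in(0,1]$.

Fix $T>1$, put $x_0=e^{-T}$, and choose $J$ with $\sigma^2-\sigma_J^2\le T^{-2}$. By (5.5) and the reverse Fatou lemma,
$$\int_{x_0}^1\max\{v_{n,J}(x),0\}\,\frac{dx}x\le\frac2T$$
for all large $n$. By (5.3) and (5.4), $\int_{x_0}^1a_{n,J}(x)\,dx/x\le6K$. Some $x_1\in[x_0,1]$ therefore has $a_{n,J}(x_1)\le6K/T$. Using (5.3) and (5.4) once more,
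$$m_{n,J}(x_0)\le m_{n,J}(x_1)+\frac2T\le\frac{42K}{\sqrt T}\qquad\text{for all large }n.\tag{5.7}$$

Assume that (S) fails. Then there is an $\varepsilon>0$, not depending on $J$, such that the normalized sum in (S) exceeds $\varepsilon$ along a subsequence. For $n$ in this subsequence, put $Q=3c_\infty/c_-$ and $n'=n(Qp_n/x_0)$. Eventually $p_{n'}c(s)x_0u\ge c_\infty p_n$ for all $s$ and all $u\ge1/2$. Lemma 5.2 then gives
$$R_{n',J}(x_0u,x_0u')/x_0\ge\varepsilon/Q,\qquad u,u'\in[1/2,1].$$
Thus $m_{n',J}(x_0)\ge(\log2)^2\varepsilon/Q$. For large $T$, this contradicts (5.7).

The final assertion of the theorem follows from Proposition 3.1. ∎

**Lemma 5.2** *In an admissible model, let $n,n'\to\infty$ be two sequences of sample sizes, and let primes refer to $n'$. Suppose that $p'/p$ stays bounded away from $0$ and $\infty$, and put $z=c_\infty\min(p,p')$. For fixed $J\ge0$, the sum*
$$\sum_{J\le|h|\le r}(1-|h|/r)\,\pi_h(y,y')$$
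*changes by $o(p)$, uniformly in $y,y'\le z$, if $r$ is replaced by $r'$ or if the weights are omitted.*

**Proof** By symmetry, assume $r'\le r$. For $|h|<\ell'$, both sets of weights tend to one uniformly, and these lags contribute $O(p)$ by (5.1). It thus suffices to show that $\sum_{h=\ell'}^r\pi_h(z,z)=o(p)$.

The lags $\ell'\le h\le2r'$ contribute at most $2r'\{z^2+\beta(\ell')\}$. This is $o(p)$, because $r'p'\to0$ and $r'\beta(\ell')=o(r'^2/n')=o(p')$. The same argument covers $\ell\le h\le r$.

For the lags $2r'<h\le r/2$, let $\mathcal E$ be the event that $\xi_i,\xi_j<z$ for some $1\le i<j\le r$ with $j-i>2r'$. Cutting $\{1,\dots,r\}$ into stretches of length at most $r'$ gives
$$\mathrm P(\mathcal E)\le\frac{2r}{r'}\{r'z\cdot rz+\beta(\ell')\}=O(r^2p^2)+o(r/n')=o(rp).$$
By Hölder's inequality and (B4),
$$\frac r2\sum_{2r'<h\le r/2}\pi_h(z,z)\le\mathrm E[N_n(c_\infty)^2\mathbf 1_{\mathcal E}]=o(rp).\qquad∎$$

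**Proof of Theorem 4.1** (a) Write $m$, $b$, $v$ for $m_{n,0}$, $b_{n,0}$, $v_{n,0}$. The lag $h=0$ gives $R_{n,0}(y,y')\ge\min(y,y')$. Together with (5.4), this shows $2\le m\le4K$.

The difference $m-b$ is obtained from the product $M_nH_n$, so $m-b\le\sqrt{mv}$ by the Cauchy–Schwarz inequality. Since $b\ge0$, identity (5.3) implies
$$x\,(\log m)'(x)\ge\max\big\{-1,\ 1-2\sqrt{v(x)/m(x)}\big\}\ge\max\big\{-1,\ 1-\sqrt{2v(x)}\big\}.$$
Integrate with respect to $dx/x$ over $[e^{-T},1]$. With $\Lambda=\Lambda_n(\varepsilon,T)$, we get
$$\log(2K)\ge T\Lambda(1-\sqrt{2\varepsilon})-T(1-\Lambda),$$
which is the assertion.

(b) For a cluster measure $\nu$, write
$$w_\nu(y)=\int\Big\{\sum_j\psi(z_j/y)\Big\}^2d\nu,\qquad v_\nu(z)=\frac1z\int_0^1w_\nu(c(s)z)\,ds.$$
Take $\nu$ from Lemma 5.4 below, with $d$ large, $\tau=1/d$ and $d_0=\lceil\log^2d\rceil$. Then $q=d^2$ and
$$v_\nu(\lambda_iy)\le C\,\frac{\log^2d}y,\qquad y\in[d_0/c_-,\ d/c_+].$$
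Hence $v_\nu(\lambda_iy)\le\varepsilon/2$ for $y\in[C'\log^2d,\ d/c_+]$, where $C'$ depends only on $c$ and $\varepsilon$. On the logarithmic scale, these intervals have length $\log d-O(\log\log d)$ and recur with period $2\log d$. For large $d$, they occupy a proportion of at least $1/2-\varepsilon$. Finally, Lemma 5.3 gives $v_n(x)=v_\nu(px)+o(1)$ uniformly on $[e^{-T},1]$. ∎

**Lemma 5.3** *In Example 2.1, suppose that one of the following holds.*

*(i) All clusters have size at most $d$.*

*(ii) $c\equiv1$, $d(\mathbf z)\le Cg(z_1)$, and $\int N_{\mathbf z}(I)^3\,d\nu\le C|I|$ for all intervals $I$.*

*Then the model is admissible and $Y_h=0$ for $h\ge1$. In case (i), it is exponentially $\beta$-mixing, (B5) holds with $K=dc_++1$, and $w_n(y)=w_\nu(py)/p+o(1)$ uniformly in $y\le c_\infty$.*

**Proof** If $g(z)>h\ge1$, no cluster deposits values below $z$ at both times $0$ and $h$. Then $\pi_h(z,z)=z^2$. This proves (B1) with $Y_h=0$.

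Let $S=\{d(\mathbf z)-1\}g(z_1)$ be the duration of a cluster, and let $\chi(h)=\int S\,\mathbf 1(S\ge h)\,d\nu$. Since $\nu(z_1<z)\le z$, we have $\chi(h)\le Ce^{-h/C}$ in case (i) and $\chi(h)\le Ce^{-\sqrt h/C}$ in case (ii).

The expected number of clusters with deposits in both $(-\infty,0]$ and $[h,\infty)$ is at most $\chi(h)$. In the definition of $(\xi_t)_{t\ge h}$, replace these clusters by an independent copy. The resulting sequence is independent of $(\xi_t)_{t\le0}$, and it differs from the original with probability at most $2\chi(h)$. Hence $\beta(h)\le2\chi(h)$, and (B3) follows.

Attach an interval $I_i\subset(0,Cp)$ to each time $i$ of a block, with all $I_i$ equal in case (ii). The number of $i$ with $\xi_i\in I_i$ is at most the number of deposits in these intervals. The latter is compound Poisson with mean
$$\mu=\{1+O(p)\}\sum_i|I_i|=o(1).$$
In case (i), its $j$th cumulant is at most $d^{j-1}\mu$. In case (ii), the clusters of $\nu$ contribute at most $r\int N_{\mathbf z}(I_i)^j\,d\nu$ to the $j$th cumulant, which is therefore $O(\mu)$ for $j\le3$. So the second and third moments are $O(\mu)$, and in case (i) the second is at most $(d+\mu)\mu$. This proves (B4) with $\delta=1$, and (B5) with the stated constant.

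Finally, let $H^\circ(y)$ be the sum of $\sum_j\psi(z_j/(py))$ over the clusters of $\nu$ born at times $1,\dots,r$. It is centred and has variance $rw_\nu(py)$. It equals $H_n(y)$ unless one of the following occurs:

- a cluster with $z_1<c_\infty p$ straddles an end of the block;
- two deposits below $c_\infty p$ are made at the same time in the block;
- an auxiliary cluster deposits a value below $c_\infty p$ in the block.

These events have total probability $O(\ell p+\chi(\ell)+rp^2)=o(rp)$. The counts below level $pz$ underlying $H_n$ and $H^\circ$ have third moments at most $Crpz$. By Minkowski's inequality, $|H_n(y)|$ and $|H^\circ(y)|$ have third moments $O(rp)$, uniformly in $y$. Hölder's inequality now shows that their second moments differ by $o(rp)$. ∎

The constructions use the following theorem of Wang and Wang (2011). *If a distribution has a monotone density on $[0,b]$ and its mean lies in $[b/d,\ b-b/d]$, then there are $d$ random variables with this distribution whose sum is constant.*

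**Lemma 5.4** *Let $2\le d_0\le d$ be integers, let $0<\tau\le1/d$, and put $q=d/\tau$ and $\lambda_i=q^{-i}/d$. Suppose that $d_0\ge2\log q$. Then there is a cluster measure $\nu$, with clusters of size at most $d$, such that*
$$w_\nu(\lambda_iy)\le C\lambda_i\Big\{\frac1{d_0}+\mathbf 1(y\notin\mathbb Z)+d\tau\log^2q\Big\},\qquad y\in[d_0,d],\ i\ge0,$$
*where $C$ is an absolute constant.*

**Proof** If $\zeta$ is uniform on $(\tau,d_0)$, then $\log(d_0/\zeta)$ has a decreasing density on $[0,b]$, where $\log4\le b=\log(d_0/\tau)\le\log q$. Its mean $1-b/(e^b-1)$ lies in $[1/2,b/2]$. By the quoted theorem, there are $\zeta_1,\dots,\zeta_{d_0}$, each uniform on $(\tau,d_0)$, for which $\sum_j\log\zeta_j$ is constant. For $d_0<j\le d$, let $\zeta_j$ be uniform on $(j-1,j)$, independently of everything else.

Let $\nu_0$ be $\theta=1-\tau/d_0$ times the law of the ordered tuple $(\zeta_j)_{j\le d}$, together with singletons of density $\tau/d_0$ on $(d_0,d)$. Its intensity is Lebesgue measure on $(\tau,d)$. Multiplying both the points and the mass of $\nu_0$ by $\lambda_i$ gives a measure with Lebesgue intensity on $(q^{-i-1},q^{-i})$. Let $\nu$ be the sum of these stages over $i\ge0$.

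We bound the contributions to $w_\nu(\lambda_iy)/\lambda_i$. Earlier stages contribute nothing. By the Cauchy–Schwarz inequality, later stages contribute at most
$$d\int_0^\tau\psi(z/y)^2\,dz=d\tau\{1+\log^2(y/\tau)\}.$$
The singletons of stage $i$ contribute at most $\tau y/d_0$.

The remaining term is $\theta\,\mathrm E[G^2]$, where $G=\sum_j\psi(\zeta_j/y)$. From $\int_0^u\psi(z/y)\,dz=u\log(y/u)$ for $u\le y$, we get $\theta\,\mathrm E[G]=-\tau\log(d_0/\tau)$. The first $d_0$ summands of $G$ have a constant sum. Each summand with $d_0<j\le y$ has variance at most $(j-1)^{-2}$. If $y\notin\mathbb Z$, there is one further summand, with values in $[-1,0]$. Thus $\operatorname{Var}G\le2/d_0+\mathbf 1(y\notin\mathbb Z)$, and the bound follows. ∎

**Proof of Theorem 4.2** (a) Let $c_-\le y<y'\le c_+$ with $y'-y\le c_-/(4K)$. The increment $N_n(y')-N_n(y)$ is a non-negative integer with mean $rp(y'-y)$, so its norm is at least $\sqrt{y'-y}$. By (5.2),
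$$\|M_n(y')-M_n(y)\|\le(y'-y)\sqrt{K/c_-}\le\tfrac12\sqrt{y'-y}.$$
Hence $\|H_n(y')-H_n(y)\|\ge\frac12\sqrt{y'-y}$, and therefore
$$\max\{w_n(y),w_n(y')\}\ge(y'-y)/16.\tag{5.8}$$

Put $j_0=\lceil4K(c_+-c_-)/c_-\rceil$, so that $j_0\le4Kc_+/c_-$. Divide $[c_-,c_+]$ into $3j_0$ cells of equal length $h$, grouped into consecutive triples. Points in the two outer cells of a triple are between $h$ and $3h\le c_-/(4K)$ apart. By (5.8), $w_n\ge h/16$ throughout at least one of these two cells.

The function $c$ crosses every cell, and by Hölder continuity it spends time at least $(h/K_c)^{1/\alpha}$ in the interior of each. Consequently,
$$v_n\ge\frac{j_0h}{16}\Big(\frac h{K_c}\Big)^{1/\alpha}.$$
Insert $j_0h=(c_+-c_-)/3$ and $h\ge(c_+-c_-)c_-/(12Kc_+)$.

(b) Apply Lemma 5.4 with $d_0=\lfloor K/5\rfloor$, $d=3d_0$ and $\tau=d^{-3}$. Put $D=2d_0$ and define $c(j/D)=1/2+j/D$ for $0\le j\le D$. Between consecutive grid points, let $c$ rise linearly on the central subinterval of length $D^{-1/\alpha}$ and be constant elsewhere.

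Then $\int c=1$ and $|c(s)-1/2-s|\le1/(2D)$. For $|s-s'|\le D^{-1/\alpha}$, the slope bound $D^{1/\alpha-1}$ gives $|c(s)-c(s')|\le|s-s'|^\alpha$. For larger distances,
$$|c(s)-c(s')|\le|s-s'|+1/D\le2|s-s'|^\alpha.$$
Since $dc_++1\le K$, Lemma 5.3 shows that (B5) holds with constant $K$.

The value $Dc(s)$ lies in $[d_0,d]$, and it is an integer outside a set of $s$ of measure $D^{1-1/\alpha}$. As $1/\alpha\le2$, Lemma 5.4 gives
$$v_\nu(\lambda_iD)\le\frac CD\Big(\frac1D+D^{1-1/\alpha}\Big)\le CK^{-1/\alpha}.$$
Along the sample sizes $n(\lambda_iD)$, $i\to\infty$, we have $v_n=v_\nu(\lambda_iD)+o(1)$ by (5.6), equicontinuity and Lemma 5.3.

(c) Take $d=\lfloor(K-1)/c_+\rfloor$, $d_0=\lfloor dc_-/c_+\rfloor$ and $\tau=d^{-3}$. Lemma 5.4 gives $v_\nu(\lambda_id/c_+)\le Cc_+/d$. Conclude as in (b). ∎

**Proof of Theorem 4.3** We use the notation of Lemma 5.1 with $x=1$. For Pareto margins, $\hat\gamma_n=\gamma\tilde\gamma$ exactly.

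(a) Take $\nu_0$ from Lemma 5.5 below. Since $\int d(\mathbf z)\,d\nu_0=1$, we can recursively choose $n_1<n_2<\dots$ such that the levels $P_i=p_{n_i}<1$ decrease strictly and
$$k_{n_i}\int d(\mathbf z)\,\mathbf 1(z_1\le P_{i+1}/P_i)\,d\nu_0\le1/i.$$
To form stage $i$, restrict $\nu_0$ to $\{z_1>P_{i+1}/P_i\}$ and multiply its points and its mass by $P_i$. This stage lives on $(P_{i+1},P_i)$ and has intensity at most Lebesgue measure. Sum the stages and fill the missing intensity with singletons. The resulting cluster measure satisfies (ii) of Lemma 5.3.

Let $n=n_i$, and consider the deposits below $p$ at times $1,\dots,n$. The expected number of those not coming from stage $i$ is at most $1/i+O(np^2)$. Two of them share a time with probability $O(np^2)$. A cluster with $z_1<p$ straddles an end of the sample with probability $O(\ell p+\chi(\ell))$.

All three bounds tend to zero. Thus, with probability tending to one, the values $\eta_j<1$ form a union of complete clusters of $\nu_0$, and then $\mathcal H(1)=0$. Lemma 5.1 gives $k(\tilde\gamma-1)=O_P(k^{1/4})$.

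(b) Suppose that $k^{3/4}(\tilde\gamma-1)=o_P(1)$ along a subsequence. Call the first and the last $\lfloor(n-\ell)/2\rfloor$ observations halves $1$ and $2$. With probability tending to one, no $\eta_i<2$ lies between them. By coupling, they may be taken independent and identically distributed. Let halves $3$ and $4$ be further independent copies.

Let $\mathcal N_j$ and $\mathcal H_j$ be computed from half $j$, and set
$$Z_j=\frac{\mathcal N_j(1)-k/2}{\sqrt k},\qquad W_j(u)=\frac{\mathcal N_j(1+u/\sqrt k)-\mathcal N_j(1)-u\sqrt k/2}{k^{1/4}}.$$

We first identify the possible limits of $(Z_j,W_j)$. Each block contributes at most $r/k^{1/4}=o(1)$ to $W_j$. By (B5) and monotonicity, the expected squared oscillations of the normalized block counts over an interval $I$ of values of $u$ sum to at most $K|I|$. The $L^2$ bracketing numbers on compact sets are therefore $O(\varepsilon^{-2})$.

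These are the hypotheses of the bracketing central limit theorem (van der Vaart and Wellner 1996, Theorem 2.11.9). Applied to the odd and the even blocks, it shows that $W_j$ is asymptotically tight and equicontinuous on compact sets.

Delete the last $\ell$ terms of each block, as in the proof of Proposition 3.1, and apply Lindeberg's theorem. Along a further subsequence, $(Z_j,W_j)$ converges weakly to a centred, jointly Gaussian pair $(Z_j^*,W_j^*)$ with continuous $W_j^*$. A count with mean $\mu$ has variance at least $\mu-\mu^2$, so
$$\operatorname{Var}Z_j^*\ge\tfrac12,\qquad\operatorname{Var}\{W_j^*(u)-W_j^*(u')\}\ge\tfrac12|u-u'|.$$
Since $N_n(1)\le r$, the block covariances between $Z_j$ and $W_j(u)$ sum to $O(r|u|k^{-1/4})=o(1)$. Hence $Z_j^*$ and $W_j^*$ are independent.

Define
$$G_{ij}=k^{-1/4}\{\mathcal H_i(1)+\mathcal H_j(1)\}-(W_i+W_j)(-Z_i-Z_j).$$
Lemma 5.1 gives $\sqrt k(\hat y-1)=-Z_1-Z_2+o_P(1)$. Together with equicontinuity, it also gives $k^{3/4}(\tilde\gamma-1)=G_{12}+o_P(1)$. So $G_{ij}=o_P(1)$ for all $i\ne j$.

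In $G_{12}-G_{14}-G_{32}+G_{34}$, all terms $\mathcal H_j(1)$ cancel. By the continuous mapping theorem, the same combination of the limit variables vanishes almost surely. However, conditionally on all limit variables other than $W_1^*$, it equals a constant plus
$$W_1^*(-Z_1^*-Z_4^*)-W_1^*(-Z_1^*-Z_2^*).$$
This difference is conditionally normal with variance at least $|Z_2^*-Z_4^*|/2$, which is almost surely positive. We have reached a contradiction. ∎

**Lemma 5.5** *There is a cluster measure $\nu_0$ such that $\sum_j\psi(z_j)=0$ and $d(\mathbf z)\le Cg(z_1)$ almost everywhere, and $\int N_{\mathbf z}(I)^3\,d\nu_0\le C|I|$ for all intervals $I$.*

**Proof** In the coordinate $t=\log(1/z)$, we need clusters with average $1$ and total intensity $e^{-t}dt$ on $(0,\infty)$. Fix an integer $D\ge3$, and let $\zeta$ have the symmetric triangular density on $[-1/4,1/4]$. For $t>D$, put
$$j=\lceil t\rceil,\qquad\mu=1-\frac{t-1}{2j}\in\Big(\frac12,\frac34\Big].$$
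At rate $e^{-t}dt$, form a cluster consisting of $t$ and of $j$ copies each of $\mu+\zeta$ and $\mu-\zeta$. Its $2j+1$ entries sum to $2j+1$.

The companions $\mu\pm\zeta$ have an intensity $f$ supported on $[1/4,1]$. Both the supremum and the Lipschitz constant of $f$ are at most $32\int_D^\infty\lceil t\rceil e^{-t}dt$. For large $D$, the remaining intensity $e^{-t}-f(t)$ is therefore positive and decreasing on $[0,D]$.

After normalization, this remaining intensity has mean $1$, because the exponential law and all removed clusters have mean $1$. By the theorem of Wang and Wang, it can be arranged in clusters of size $2D$ with average $1$.

The size bound holds by construction. For the moment bound, return to the coordinate $z$. The clusters of size $2D$ contribute at most $4D^2|I|$. In the other clusters, each of $e^{-\mu\pm\zeta}$ has a uniformly bounded density. They thus contribute at most $C|I|\{1+\int_D^\infty\lceil t\rceil^3e^{-t}dt\}$. ∎
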